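\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{df}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\te}{\theta}
\newcommand{\T}{^{\top}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\st}{\hfill$\diamond$\medskip}
\newcommand{\head}[1]{\medskip\noindent\emph{#1}}

\begin{document}

\begin{center}
{\bf\Large Fiducial and reference posterior distributions for general multivariate natural exponential families}

\vspace{4mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Veronese and Melilli characterized the conditionally reducible natural exponential families whose step-by-step fiducial distribution is a Bayesian posterior, and they identified the prior with the reference prior when the variance function is simple quadratic. We remove both restrictions. Consider a natural exponential family of any dimension, with continuous or integer-valued coordinates. If its fiducial distribution, in all its left and right versions, is a posterior at three sample sizes $n$, $2n$ and $3n$, with $n$ large enough, then it is a posterior at every sample size at which the sufficient statistic has a density. The sizes $n$ and $2n$ alone do not suffice. Up to an affine change of coordinates, the families with this property are exactly those built recursively from normal regressions and from gamma, Poisson, binomial and negative-binomial variables, with design matrices and indices that are linear in the preceding statistics. For all of them the geometric-mean fiducial distribution is a reference posterior. A Gaussian or multinomial graphical model belongs to this class if and only if its graph is decomposable.
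\end{abstract}

\section{Introduction}

Fisher (1930) proposed the fiducial argument as a means of attaching a distribution to a parameter when no prior is available. One of the oldest questions about it is whether the same distribution could have been obtained from Bayes' theorem after all. A prior for which this happens is called a \emph{fiducial prior}. For a real parameter and a continuous sufficient statistic the answer is due to Lindley (1958): the model must be a transformed location model. Among the natural exponential families (NEFs) this leaves the normal with known variance and the gamma with known shape. Veronese \& Melilli (2015) completed the list for real NEFs with the Poisson, binomial and negative-binomial families. The link with the Jeffreys prior is studied further in Veronese \& Melilli (2016b).

In several dimensions most of the known results are sufficient conditions. Fraser (1961) showed that in a group model the right Haar measure is a fiducial prior, and Taraldsen \& Lindqvist (2015) replaced the group structure by a weaker invariance property. See also Berger \& Sun (2008) for the bivariate normal model and Dawid (2020) for a review.

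The work closest to ours is Veronese \& Melilli (2016a), henceforth VM. These authors define a joint fiducial density as a product of one-dimensional conditional ones. In their Proposition 11 they determine when it is a posterior within the \emph{conditionally reducible} NEFs (cr-NEFs) of Consonni \& Veronese (2001). For the basic families with a simple quadratic variance function they also prove that the fiducial prior, when it exists, is the reference prior of Berger \& Bernardo (1992).

Conditional reducibility is a strong hypothesis, and it already fails for a normal sample with unknown mean and variance. It gives each conditional distribution a parameter of its own, so that the problem splits into one-dimensional ones. The construction of VM does not need it. In a general NEF, however, the factors share their parameters, and the discrepancies between different factors and the likelihood may cancel.

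In this paper we treat NEFs without assuming conditional reducibility. The main result is Proposition \ref{main}. It gives a necessary and sufficient condition for the left and right fiducial distributions to be posteriors at all sample sizes, and it shows that three sizes decide the matter. It also describes all the solutions, which we call \emph{cascades}, together with their priors. Checking that a cascade has a fiducial prior is elementary. The substance of the result is that there are no other solutions. In particular, conditional reducibility turns out to be a consequence of the existence of fiducial priors whenever no conditional distribution is normal.

Section \ref{sec:pre} fixes the setting and recalls the construction of VM. Section \ref{sec:main} introduces cascades, states the characterization and discusses its hypotheses through two counterexamples. Section \ref{sec:ref} identifies the fiducial prior with a reference prior, and Section \ref{sec:graph} treats graphical models. Section \ref{sec:end} mentions what remains open. Auxiliary facts are gathered in Appendix A1 and the proofs in Appendix A2.

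\section{Preliminary results}\label{sec:pre}

Let $X\in\R^d$ have density $\exp\{\te\T x-M(\te)\}$ with respect to a measure $\nu$. The parameter ranges over $\Theta$, the nonempty interior of the natural parameter space. Let $S$ be the sum of $n$ independent copies of $X$. Each coordinate is either \emph{continuous} or \emph{discrete}, and the discrete ones are integer-valued. We assume throughout that for some $n_0$, and hence for all $n\geq n_0$, the vector $S$ has a density with respect to the corresponding product of Lebesgue and counting measures. We also assume that the differences between the possible values of the discrete subvector of $X$ generate the whole integer lattice. If $X$ is not confined to a hyperplane this is only a normalization, obtained by a lower triangular affine map.

Write $s_{[k]}=(s_1,\dots,s_k)$ and $\te_{>k}=(\te_{k+1},\dots,\te_d)$. Let $\Theta_{>k}$ be the projection of $\Theta$ on the last $d-k$ coordinates, and let $I_k=I_k(\te_{>k})$ be the interval of those $\te_k$ for which $(\te_k,\te_{>k})\in\Theta_{>k-1}$. The law of $S_k$ given $S_{[k-1]}$ does not involve $\te_{[k-1]}$. For fixed $\te_{>k}$ it belongs to a real NEF with natural parameter $\te_k$. Its \emph{right} and \emph{left} fiducial densities are
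\[
h_k^1=-\frac{\partial}{\partial\te_k}\Pr\nolimits_\te(S_k\leq s_k\mid s_{[k-1]}),\qquad
h_k^0=-\frac{\partial}{\partial\te_k}\Pr\nolimits_\te(S_k< s_k\mid s_{[k-1]}).
\]
We denote by $h_k^{1/2}$ their geometric mean, normalized as a density in $\te_k$. The three differ only for a discrete coordinate. A \emph{version} of the fiducial density is a product
\begin{equation}\label{fid}
h_s^\alpha(\te)=\prod_{k=1}^d h_k^{\alpha_k},\qquad \alpha_k\in\{0,\tfrac12,1\}.
\end{equation}
The version is \emph{one-sided} if every $\alpha_k$ is $0$ or $1$, and \emph{geometric} if every $\alpha_k$ is $1/2$.

Formula \eqref{fid} is the construction of VM for the order of importance $\te_d,\dots,\te_1$. By their Proposition 1 it is unaffected by triangular reparameterizations. The family is a cr-NEF when, for each $k$, the $k$-th conditional law depends on $\te$ only through a single natural parameter of the form $\te_k+g_k(\te_{>k})$. In that case \eqref{fid} is the distribution studied in their Proposition 11.

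A one-sided density vanishes at one end of a discrete support, so some values of $S$ must be set aside. We call $s$ \emph{inner} if, for every discrete coordinate $k$, the law of $S_k$ given $s_{[k-1]}$ charges both $s_k-1$ and $s_k+1$.

\begin{df}\label{def:prior}
A version admits the fiducial prior $\pi>0$ at sample size $n\geq n_0$ if, for almost every inner $s$, each factor in \eqref{fid} is a probability density on $I_k(\te_{>k})$ for all $\te_{>k}$, and
\begin{equation}\label{bayes}
h_s^\alpha(\te)=C(s)\,\pi(\te)\exp\{\te\T s-nM(\te)\},\qquad \te\in\Theta.
\end{equation}
\end{df}

The first requirement is the condition under which VM define the fiducial distribution. Here and below $C$ denotes a quantity free of $\te$.

Let $\cE_\kappa(\ell,\phi)$ be the member with natural parameter $\phi$ of the real NEF with cumulant function $\ell\kappa(\phi)$, where $\kappa$ is one of the four functions in Table \ref{tab}. We call $\ell$ the \emph{index}. In the discrete cases $\ell=0$ is allowed and gives the point mass at zero. The table reports the \emph{ratio} of the fiducial density of $\phi$ to the sampling density at $y$. The entries follow by differentiation; see Veronese \& Melilli (2015). For a normal family with fixed variance the ratio equals the variance.

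\begin{table}[h]
\centering
\caption{\emph{Ratios of fiducial to sampling densities}}\label{tab}
\medskip
\begin{tabular}{lllll}
\hline
 & $\kappa(\phi)$ & Domain & Right ratio & Left ratio\\ \hline
Gamma & $-\log(-\phi)$ & $\phi<0$ & $y/(-\phi)$ & $y/(-\phi)$\\
Poisson & $e^\phi$ & $\R$ & $\ell e^\phi$ & $y$\\
Binomial & $\log(1+e^\phi)$ & $\R$ & $(\ell-y)e^\phi/(1+e^\phi)$ & $y/(1+e^\phi)$\\
Negative-binomial & $-\log(1-e^\phi)$ & $\phi<0$ & $(\ell+y)e^\phi/(1-e^\phi)$ & $y/(1-e^\phi)$\\ \hline
\end{tabular}
\end{table}

In the three discrete cases, and for $\alpha\in\{0,\frac12,1\}$, the ratio is therefore
\begin{equation}\label{ratio}
C(y,\ell)\,e^{(\alpha-1/2)\phi}\kappa''(\phi)^{1/2}.
\end{equation}

A very small discrete sample may have no inner values, and Definition \ref{def:prior} is then empty. We say that $n\geq n_0$ is \emph{ample} if the density of $S$ is positive almost everywhere on some box whose continuous sides are open intervals and whose discrete sides consist of five consecutive integers. Every sufficiently large $n$ is ample (Lemma \ref{lem:ample}). For a continuous family whose density is positive on an open set, $n=1$ is ample.

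\section{Fiducial priors for general natural exponential families}\label{sec:main}

\subsection{Cascades}

We write $\mathrm{Ga}(a,\tau)$ for the gamma law with shape $a$ and rate $\tau$.

\begin{df}\label{def:cascade}
A NEF is a \emph{cascade} if $S$ splits into consecutive blocks $Y_1,\dots,Y_J$ such that, for all $n\geq n_0$, the law of each $Y_j$ given the preceding blocks is of one of the following types.
\begin{itemize}
\item[(N)] $Y_j=Z\sim \mathrm{N}_r(\Lambda\beta,\Lambda)$.
\item[(R)] $Y_j=(Z,W)$, where $Z\sim \mathrm{N}_r(\Lambda\beta,\Lambda/\tau)$ with $r\geq0$, and $G=W-\frac12Z\T\Lambda^{-1}Z$ is independent of $Z$ with law $\mathrm{Ga}(\ell-r/2,\tau)$.
\item[(D)] $Y_j\sim\cE_\kappa(\ell,\phi)$, a Poisson, binomial or negative-binomial law.
\end{itemize}
In each block the positive definite matrix $\Lambda$ and the index $\ell$ are linear functions of $t=(n,y_1,\dots,y_{j-1})$ and do not depend on $\te$. The block parameters $\beta$, $\tau$ and $\phi$ depend on $\te$ only.
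\end{df}

A block of type (R) has the form of the sufficient statistic of a normal regression with unknown variance, Gram matrix $\Lambda$ and $2\ell$ observations. For $r=0$ it is a gamma variable. Type (N) corresponds to a known variance. Any choice of linear functions for which these laws make sense at $n=1$ produces a cascade. The block parameters vary freely and form a smooth reparameterization of $\Theta$; see Appendix A1. Thus each $(Y_1,\dots,Y_j)$ is a cut, a notion studied for NEFs by Barndorff-Nielsen \& Koudou (1995), and a cascade is conditionally reducible by blocks in the sense of Consonni \& Veronese (2001).

\head{Example 1.} The multinomial family with $N$ trials is a cascade of binomial blocks with indices $nN-\sum_{i<k}s_i$. A normal sample $x_1,\dots,x_n$ with unknown mean and variance is a single block of type (R), with $Z=\sum x_i$, $W=\sum x_i^2/2$, $\Lambda=n$ and $\ell=n/2$. One may append to it a Poisson count with index $W$, and then a binomial count whose index is the Poisson count. In dimension two, a block of type (R) with $r=1$ is the only cascade that is not a cr-NEF.

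\subsection{The characterization}

\begin{prop}\label{main}
Consider a NEF on $\R^d$ as in Section \ref{sec:pre}, and let $n_1$ be ample. The following statements are equivalent.
\begin{itemize}
\item[i)] Every one-sided version admits a fiducial prior at each of the sizes $n_1$, $2n_1$ and $3n_1$. The prior may depend on the version and on the size.
\item[ii)] For each $k$, one of two alternatives holds for all $n\geq n_0$. Either $S_k$ given $s_{[k-1]}$ is normal and $I_k=\R$, or, for a fixed sign and a fixed $\kappa$,
\[
\pm S_k-e\mid s_{[k-1]}\ \sim\ \cE_\kappa(\ell,\phi_k),\qquad \phi_k=\pm\te_k-c_k(\te_{>k}),
\]
where $e$ and $\ell$ depend only on $(n,s_{[k-1]})$, and $\phi_k$ covers the domain of $\kappa$ as $\te_k$ covers $I_k$.
\item[iii)] Every version admits a fiducial prior at every size $n\geq n_0$, and this prior does not depend on $n$.
\end{itemize}
When these statements hold, an invertible affine transformation of $X$ turns the family into a cascade, and the fiducial prior is
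\begin{equation}\label{prior}
\prod_{(N)}d\beta\ \prod_{(R)}\frac{d\beta\,d\tau}{\tau}\ \prod_{(D)}e^{(\alpha-1/2)\phi}\kappa''(\phi)^{1/2}\,d\phi .
\end{equation}
The products run over the blocks of each type. In the block arising from the $k$-th coordinate, $\alpha$ is $\alpha_k$ or $1-\alpha_k$ according as the sign in ii) is positive or negative. Conversely, every cascade satisfies i)--iii).

If the family is a cr-NEF, or if all its discrete coordinates are bounded, it is enough to require i) for a single one-sided version.
\end{prop}

Statement ii) answers the question for a given order of the coordinates. The rest answers it in a coordinate-free form: a NEF satisfies i)--iii) in some system of affine coordinates if and only if it is an affine image of a cascade. The given order need not be that of the blocks. For a multivariate normal sample, for instance, all the sample sums may precede all the sums of squares and products.

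In ii), only the normal laws can depend on more than one function of $\te$. This has an immediate consequence.

\begin{cor}\label{cor:cr}
Suppose that every continuous coordinate of $X$ is bounded above or below, as is trivially the case for a discrete family. Then statement i) implies that the family is a cr-NEF.
\end{cor}

\subsection{The role of the hypotheses}

The criterion of VM for cr-NEFs refers to one sample size and does not distinguish between versions. For a general NEF both points matter. The first example shows that the size $3n_1$ cannot be omitted.

\head{Example 2.} Let $X_1\sim\mathrm{Ga}(\tau,a)$, $X_2\sim\mathrm{Ga}(\tau+\frac12,b)$ and $X_3+\log(X_1X_2)\sim\mathrm{Ga}(1,\tau)$ be independent. This is a NEF with $\te=(-a,-b,-\tau)\in(-\infty,0)^3$, and $n_1=1$ is ample. By Table \ref{tab}, $1/(ab\tau)$ is a fiducial prior at $n=1$.

Now take two observations $X$ and $X'$. The variables $V_i=4X_iX_i'/S_i^2$, $i=1,2$, are independent of each other and of $(S_1,S_2)$. Their laws are $\mathrm{Be}(\tau,\frac12)$ and $\mathrm{Be}(\tau+\frac12,\frac12)$. Hence $V_1V_2\sim\mathrm{Be}(\tau,1)$, that is, $-\log(V_1V_2)\sim\mathrm{Ga}(1,\tau)$. It follows that
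\[
S_3+2\log(S_1S_2/4)\mid s_1,s_2\ \sim\ \mathrm{Ga}(3,\tau),
\]
so that $1/(ab\tau)$ is a fiducial prior at $n=2$ as well. However, the index $n\tau$ of $S_1$ depends on $\te$, and ii) fails. By Proposition \ref{main} there is no fiducial prior at $n=3$.

\medskip
The second example shows that a single version can be a posterior through a cancellation between its factors.

\head{Example 3.} Let $S_1\sim\mathrm{Ga}(n,a)$. Given $s_1$, consider a $2\times2$ table of independent Poisson counts whose $i$-th row has means $n\lambda_i$ and $s_1\lambda_i\omega$. Let $S_2$ and $S_3$ be the row totals and $S_4$ the total of the second column. Then $S$ is the sufficient statistic of a sample of size $n$ from a NEF with
\[
\te=\bigl(-a-(\lambda_1+\lambda_2)\omega,\ \log\lambda_1,\ \log\lambda_2,\ \log\omega\bigr).
\]
The conditional laws of $S_2$ and $S_3$ are Poisson with means $\lambda_i(n+s_1\omega)$, and that of $S_4$ is binomial with probability $s_1\omega/(n+s_1\omega)$. For the geometric version the product of the four ratios is
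\[
C(s)\,\frac1a\,(\lambda_1\lambda_2)^{1/2}(n+s_1\omega)\,\frac{\omega^{1/2}}{n+s_1\omega}.
\]
Thus $(\lambda_1\lambda_2\omega)^{1/2}a^{-1}d\te$ is a fiducial prior for every $n$. For the right version one factor $n+s_1\omega$ survives, and no fiducial prior exists.

\section{Connections with reference priors}\label{sec:ref}

A reference prior depends on a grouping and an ordering of the parameters, and on a sequence of compact sets. For a cascade we take each $\beta$, each $\tau$ and each $\phi$ as a group, and we use products of compact sets.

\begin{prop}\label{ref}
Under the conditions of Proposition \ref{main}, the geometric version of the fiducial distribution is the reference posterior for the block parameters, whatever the ordering of the groups. If the family is a cr-NEF, it is also the $d$-group reference posterior for the natural parameters of the $d$ conditional laws.
\end{prop}

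The agreement found by VM for simple quadratic variance functions therefore holds for every family covered by Proposition \ref{main}. The common distribution is read off from \eqref{prior}. The parameters of different blocks are independent. In a block of type (N), $\beta\sim\mathrm N_r(\Lambda^{-1}z,\Lambda^{-1})$. In a block of type (R),
\[
\tau\sim\mathrm{Ga}(\ell-r/2,G),\qquad \beta\mid\tau\sim\mathrm N_r\bigl(\Lambda^{-1}z,(\tau\Lambda)^{-1}\bigr).
\]
In the Poisson, binomial and negative-binomial blocks, respectively,
\[
e^\phi\sim\mathrm{Ga}(y+\tfrac12,\ell),\qquad
\frac{e^\phi}{1+e^\phi}\sim\mathrm{Be}(y+\tfrac12,\ell-y+\tfrac12),\qquad
e^\phi\sim\mathrm{Be}(y+\tfrac12,\ell).
\]

\section{Further examples: graphical models}\label{sec:graph}

An undirected graph defines two standard NEFs (Lauritzen, 1996). One is the centered Gaussian model whose precision matrix vanishes at the missing edges. The other is the log-linear model generated by the cliques, under multinomial sampling, for variables with finitely many levels and at least two each.

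\begin{cor}\label{cor:graph}
A Gaussian or multinomial graphical model satisfies the conditions of Proposition \ref{main} in some system of affine coordinates if and only if its graph is decomposable.
\end{cor}

For a decomposable graph the blocks are the familiar regressions, or conditional tables, of each vertex on its earlier neighbors in a perfect numbering. Reference priors in such parameterizations appear in Roverato \& Consonni (2004) and Consonni \& Massam (2007). For a complete Gaussian graph we recover the known right Haar posterior for the triangular group; see Taraldsen \& Lindqvist (2015, Sec.~6.2). If the graph contains an induced path on four vertices, the parameter cone is not homogeneous (Letac \& Massam, 2007), and that group argument is not available. The negative half of the corollary, which excludes all coordinate systems at once, relies on the full classification.

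\section{Conclusions and final remarks}\label{sec:end}

For continuous NEFs, where the fiducial density has a single version, Proposition \ref{main} gives the multivariate counterpart of Lindley's list. If a fiducial prior is to exist at all sample sizes, the normal and gamma families are replaced by cascades of normal regressions, and nothing else occurs. Bounded discrete coordinates add the binomial blocks, and again one one-sided version is enough.

With unbounded discrete coordinates, and outside the cr-NEFs, we have used all the one-sided versions. Example 3 shows that further solutions appear when only the geometric version is required to be a posterior, and we have not classified them. Nor have we classified the families that, like Example 2, have a fiducial prior only at exceptional sample sizes. Fiducial distributions based on nonlinear, non-triangular transformations of $S$ are also outside our scope.

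\section*{Appendix}
\subsection*{A1: Useful results on NEFs and cascades}

\begin{enumerate}
\item Let $f_n$ be the density of the $n$-fold convolution of $\nu$, and put
\[
L_k(s_{[k]};\te_{>k})=\int\exp(\te_{>k}\T s_{>k})f_n(s)\,ds_{>k},
\]
where integrals over discrete coordinates are sums. For almost every $s_{[k]}$, the function $\log L_k$ is finite and convex on $\Theta_{>k}$. The conditional density of $S_{k+1}$ is $e^{\te_{k+1}s_{k+1}}L_{k+1}/L_k$. Its support does not depend on $\te$, and its cumulant function is $\log L_k$, regarded as a function of $\te_{k+1}$.

\item The blocks (N), (R) and (D) have natural parameters $\psi=\beta$, $\psi=(\chi,-\tau)$ with $\chi=\tau\beta$, and $\psi=\phi$. Their cumulant functions $K_t(\psi)$ are
\begin{equation}\label{cum}
\tfrac12\beta\T\Lambda\beta,\qquad \frac{\chi\T\Lambda\chi}{2\tau}-\ell\log\tau,\qquad \ell\kappa(\phi).
\end{equation}
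The second is the logarithm of the Laplace transform of
\begin{equation}\label{base}
\det(2\pi\Lambda)^{-1/2}\,\frac{G^{\ell-r/2-1}}{\Gamma(\ell-r/2)}\,1_{\{G>0\}}\,dz\,dw .
\end{equation}
All three are linear in $t$. They therefore add over independent observations, and a specification at $n=1$ extends to every $n$.

\item The density of a cascade is $\prod_j\exp\{\psi_j\T y_j-K_{j,t}(\psi_j)\}$ with respect to a fixed measure. By linearity in $t$, the coefficient of $y_j$ in the exponent is $\psi_j$ minus a smooth function of $\psi_{j+1},\dots,\psi_J$. Up to an additive constant this coefficient is the $j$-th block of $\te$. The resulting map $\psi\mapsto\te$ is defined on the whole product of the domains of the $\psi_j$, and it is a diffeomorphism with unit Jacobian. Its image is an open subset of the natural parameter space containing $\Theta$, and so it equals $\Theta$.

\item If $A$ and $A'$ are positive definite and
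\[
v\T A^{-1}v+{v'}\T {A'}^{-1}v'=(v+v')\T(A+A')^{-1}(v+v'),
\]
then $A^{-1}v={A'}^{-1}v'$. Indeed $v\T A^{-1}v=\max_g(2g\T v-g\T Ag)$, and the maximum of a sum equals the sum of the maxima only if there is a common maximizer.
\end{enumerate}

\subsection*{A2: Proofs}

Three lemmas precede the proof of Proposition \ref{main}.

\begin{Lemma}\label{lem:ample}
Every sufficiently large $n$ is ample.
\end{Lemma}

\head{Proof of Lemma \ref{lem:ample}.}
We list the continuous coordinates first. The convolution $f_{n_0}*f_{n_0}$ is lower semicontinuous, so it is positive on $O\times\{a\}$ for some open ball $O$ and some lattice point $a$. Hence $f_{2jn_0}$ is positive on $jO\times\{ja\}$.

By the lattice assumption, each unit vector is the difference of two possible values of the discrete part of $S$ at some sample size. Adding four such samples for each discrete coordinate, we find a size $n'$ at which the discrete part takes every value $b$ in a cube with five points per side. For each $b$ choose a point $(u_b,b)$ in the support of $S$ at that size. Then $f_{2jn_0+n'}$ is positive almost everywhere on each set $(jO+u_b)\times\{ja+b\}$. For large $j$ the balls $jO+u_b$ contain a common open box, so $2jn_0+n'$ is ample. A further observation preserves positivity on a translate of the box.\st

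The next lemma is a local form of the results of Lindley (1958) and Veronese \& Melilli (2015). We need it because \eqref{bayes} will be used only on a box.

\begin{Lemma}\label{lem:one}
Let $Y$ be continuous or integer-valued, with density $f(y)e^{\eta y-K(\eta)}$ for $\eta$ in an open interval $I$. Let $E$ be an interval or a set of three consecutive integers, respectively, with $f>0$ almost everywhere on $E$. Suppose that, for some functions $g$ and $\rho>0$ and almost every $y\in E$,
\[
-\frac{\partial}{\partial\eta}\Pr\nolimits_\eta(Y\leq y)=g(y)\rho(\eta)e^{\eta y-K(\eta)},\qquad\eta\in I,
\]
and that this is a probability density on $I$. Then the family is normal with fixed variance, or $\pm Y-e\sim\cE_\kappa(\ell,\pm\eta-c)$ for some constants $e$, $c$ and $\ell>0$. In both cases $I$ is the whole natural parameter interval.
\end{Lemma}

\head{Proof of Lemma \ref{lem:one}.}
Let $\mu=K'$. The left-hand side is the integral, or the sum, of $(\mu(\eta)-v)f(v)e^{\eta v-K(\eta)}$ over $v\leq y$. In the continuous case $g$ therefore has a locally absolutely continuous version. Differentiating at the Lebesgue points of $f$ in $E$ gives
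\[
(\mu(\eta)-y)f(y)=\rho(\eta)\{g'(y)+\eta g(y)\}.
\]
In the discrete case, taking differences gives, for two values of $y$,
\[
(\mu(\eta)-y)f(y)=\rho(\eta)\{g(y)-e^{-\eta}g(y-1)\}.
\]
Comparing two values of $y$, we see that $1/\rho$ and $\mu/\rho$ are affine functions of $\eta$ in the first case and of $e^{-\eta}$ in the second. So $\mu$, which is strictly increasing, is a linear fractional function of $\eta$ or of $e^\eta$.

In the continuous case a pole at infinity gives the normal family, and a finite pole gives a gamma family or its reflection. In the discrete case a pole in $e^\eta$ at $\infty$ or at $0$ gives the Poisson family or its reflection. A positive pole gives a negative-binomial family or its reflection. A negative pole gives $K(\eta)=\ell\log(1+e^{\eta-c})$ plus an affine function. Here $\ell$ must be an integer: a Laplace transform of a positive measure is singular at any finite endpoint of its interval of convergence, so $(1+e^{\eta-c})^\ell$ must be entire.

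Finally, $0<\Pr_\eta(Y\leq y)<1$ throughout the natural interval. This probability can thus decrease by $1$ over $I$ only if $I$ is the whole interval.\st

Take a box showing that $n_1$ is ample. Let $\cB_1$ be obtained from it by deleting the two extreme points of each discrete side, and put $\cB_2=\cB_1+\cB_1$ and $\cB_3=\cB_1+\cB_2$. At size $mn_1$, almost every point of $\cB_m$ has positive density and is inner. We shall work with two local properties.

\begin{itemize}
\item[(L1)] Let $m\in\{1,2,3\}$ and $n=mn_1$. For every $k$, almost every $s\in\cB_m$ and every $\te_{>k}$, the laws of $S_k$ given $s_{[k-1]}$, with $\te_k\in I_k$, satisfy the conclusion of Lemma \ref{lem:one}.
\item[(L2)] Let $n=n_1$. Almost everywhere on $\cB_1$, a negative-binomial index in (L1) does not depend on $\te$. If the $k$-th law is of Poisson type with the same sign almost everywhere on $\cB_1$, then the Poisson mean there is a function of $s$ times a function of $\te$.
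\end{itemize}

\begin{Lemma}\label{lem:local}
If a one-sided version admits a fiducial prior at the sizes $n_1$, $2n_1$ and $3n_1$, then (L1) holds. Property (L2) holds as well if all one-sided versions admit one at size $n_1$, or if the family is a cr-NEF, or if its discrete coordinates are bounded.
\end{Lemma}

\head{Proof of Lemma \ref{lem:local}.}
Integrate \eqref{bayes} successively over $\te_1,\dots,\te_{k-1}$. The first $k-1$ factors of \eqref{fid} integrate to one. The factors after the $k$-th are positive and do not involve $\te_k$. Hence, for fixed $\te_{>k}$,
\[
h_k^{\alpha_k}=g(s)\,\rho(s_{[k-1]},\te_k)\,e^{\te_ks_k}
\]
with positive $g$ and $\rho$. By Fubini's theorem, for almost every $s_{[k-1]}$ in the projection of $\cB_m$, this holds for almost every $s_k$ in the $k$-th side, with a suitable choice of $s_{>k}$. Lemma \ref{lem:one} now gives (L1). For a discrete left density the lemma is applied at the points $s_k-1$.

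Next divide \eqref{bayes} for two one-sided versions that differ only at $k$. This shows that $h_k^1/h_k^0$ is a function of $s$ times a function of $\te$. Put $y=\pm s_k-e$. This is free of $\te$, because the sign and $e$ are determined by the support. By Table \ref{tab}, the quotient or its reciprocal is $\ell e^\phi/y$ in the Poisson case, so the mean $\ell e^\phi$ factorizes. In the negative-binomial case it is $(\ell+y)e^\phi/y$. Comparing two consecutive values of $y$ shows that $(\ell+y+1)/(\ell+y)$ is free of $\te$, and hence so is $\ell$.

In a cr-NEF the $k$-th law is the tilt, by $\te_k+g_k(\te_{>k})$, of a measure that depends only on $(n,s_{[k-1]})$, so (L2) is automatic. If the discrete coordinates are bounded, (L2) is empty.\st

\head{Proof of Proposition \ref{main}.}
Clearly iii) implies i), and ii) implies (L1) and (L2). A cascade satisfies ii), by Definition \ref{def:cascade} and point 3 of Appendix A1. In view of Lemma \ref{lem:local}, it remains to deduce ii), iii), the cascade structure and \eqref{prior} from (L1) and (L2).

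We process the coordinates in order. The completed blocks are collected in a vector $U$. The normal coordinates that have not yet been assigned to a block are kept in a vector $Z$.

\head{The induction hypothesis.} At stage $k$ we claim that an invertible change of the first $k$ coordinates, linear in $(n,s_{[k]})$, turns $S_{[k]}$ into $(U,Z)$, where $Z\in\R^q$ is continuous. The new discrete coordinates involve only $n$ and the old discrete ones. Write $t=(n,u)$ and $\te'=\te_{>k}$, and let $\zeta$ be the natural parameter of $Z$. We claim the following for all $n\geq n_0$.

\begin{itemize}
\item[(H1)] $U$ consists of blocks of types (R) and (D) as in Definition \ref{def:cascade}, with one exception. The index $\ell_{j,t}$ of a block of type (R) may depend on $\te'$. For almost every $u$ it is a concave function of $\te'$.
\item[(H2)] For almost every $u$ and all $(\zeta,\te')\in\R^q\times\Theta_{>k}$,
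\begin{equation}\label{H2}
\log\int e^{\zeta\T z+{\te'}\T s_{>k}}f_n(u,z,s_{>k})\,dz\,ds_{>k}
=C(t)+A_t+B_t\T\zeta+\tfrac12\zeta\T\Sigma_t\zeta+\Omega_t .
\end{equation}
Here $A_t$, $B_t$ and $\Sigma_t$ are linear in $t$ and continuous in $\te'$, and
\[
\Omega_t=\sum_j\bigl\{\ell_{j,t}\log G_j-\log\Gamma(\ell_{j,t}-r_j/2)\bigr\},
\]
where the sum runs over the blocks of type (R) in $U$.
\item[(H3)] The first $k$ conditional laws are as in ii), with the exception allowed in (H1). For every version, the product of the first $k$ ratios is $C(n,s_{[k]})\,\pi_U\det\Sigma_t$. Here $\pi_U$ is the product of $\tau^{-r-1}$ over the blocks of type (R) and of $e^{(\alpha-1/2)\phi}\kappa''(\phi)^{1/2}$ over the blocks of type (D).
\end{itemize}

At $k=0$ these statements hold with $t=n$ and $A_t=nM$. Assume them at a stage $k<d$.

Let $\cX_m$ be the set of the pairs $(t,z)$ arising from $n=mn_1$ and $s\in\cB_m$, and let $\cT_m$ be its projection on $t$. These sets are open in the continuous coordinates, and $\cX_1+\cX_m=\cX_{m+1}$ for $m=1,2$. We use the following remarks freely.
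\begin{itemize}
\item An identity or a weak inequality between continuous functions of $(t,z)$ that holds almost surely holds on all of $\cX_m$.
\item An identity that is linear in $t$ and holds on $\cT_1$ holds for every $t$, since $\cT_1$ spans the space of all $t$.
\item The quantities $\Sigma_t$, $\Lambda_j$, $\ell_{j,t}-r_j/2$ and $G_j$ are positive, or positive definite, on all of $\cT_m$. They are so almost surely, because $S$ has a density. Moreover they are concave in $t$, and each point of $\cT_m$ is the midpoint of two points of $\cT_m$ outside any given null set.
\end{itemize}

Put $Y=S_{k+1}$, $\eta=\te_{k+1}$, $\te''=\te_{>k+1}$ and $P_t=\Sigma_t^{-1}$. Inverting the Laplace transform \eqref{H2} in $\zeta$ shows that $\log L_k$ equals, up to a term free of $\te'$,
\begin{equation}\label{Phi}
\Phi_{t,z}=A_t-\tfrac12(z-B_t)\T P_t(z-B_t)+\tfrac12\log\det P_t+\Omega_t .
\end{equation}
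Unless otherwise stated, we fix $\te''$ and regard all these quantities as functions of $\eta\in I=I_{k+1}(\te'')$. Then $\Phi_{t,z}$ is the conditional cumulant function of $Y$. Since $Z$ given $U$ has a positive density on $\R^q$, the function $\Phi_{t,z}$ is convex for every $t\in\cT_m$ and \emph{every} $z\in\R^q$.

By (L1), $I$ is the real line or a half-line. Its type and direction do not depend on $\te''$, because $\Theta_{>k}$ is open and convex. After a change of sign of $Y$, if necessary, either $I=\R$ or $I=(-\infty,c)$ with $c=c(\te'')$. In the second case put $\tau=c-\eta$ and
\[
\cV=\mathrm{span}\{1,\ \tau,\ \kappa(-\tau)\},
\]
with the gamma $\kappa$ if $Y$ is continuous and the negative-binomial $\kappa$ if $Y$ is discrete. Then (L1) gives
\begin{equation}\label{inV}
\Phi_{t,z}\in\cV,\qquad (t,z)\in\cX_1\cup\cX_2\cup\cX_3 .
\end{equation}
The function $\kappa(-\tau)$ is strictly convex and tends to $+\infty$ as $\tau\downarrow0$. Consequently
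\begin{equation}\label{star}
\text{a positive concave element of $\cV$ has the form $a+b\tau$ with $a,b\geq0$.}
\end{equation}

\head{Step 1: the indices $\ell_{j,t}$ of the blocks of type (R) do not depend on $\eta$.}
It is enough to consider $t\in\cT_1$. If $I=\R$, a positive concave function is constant and we are done. Let $I$ be a half-line.

We first prove that $\ell_{j,t}\in\cV$ for all $t$, by downward induction on $j$. Suppose this is known for the later blocks $i>j$ of type (R). Let $\tilde\Phi$ be $\Phi_{t,z}$ with their terms $\ell_{i,t}\log G_i$ removed, so that $\tilde\Phi\in\cV$. Fix $(t,z)\in\cX_1$ and let only the last coordinate $w$ of block $j$ vary, in a small interval. Then $G_j=w-w_0$ for a constant $w_0$. Neither $\ell_{j,t}$ nor the terms of the earlier blocks involve $w$.

For each $\eta$, the derivative $\partial\tilde\Phi/\partial w$ extends to a meromorphic function of $w\in\mathbb C$. We compute its residue at $w_0$.
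\begin{itemize}
\item The first two terms of \eqref{Phi} are rational in $w$, so their derivatives contribute zero.
\item The term $\frac12\log\det P_t$ contributes half an integer, because $\det P_t$ is rational in $w$.
\item Each term $\log\Gamma(\ell_{i,t}-r_i/2)$ with $i>j$ contributes an integer, because its derivative is the logarithmic derivative of a meromorphic function.
\item The term $\ell_{j,t}\log G_j$ contributes $\ell_{j,t}$.
\end{itemize}
The residue is therefore $\ell_{j,t}(\eta)+N(\eta)$, with $2N(\eta)$ an integer. Membership in the finite-dimensional space $\cV$ is characterized by linear relations among the values at finitely many points $\eta$. Such relations are preserved by differentiation in $w$, by analytic continuation and by taking residues. Thus $\ell_{j,t}+N\in\cV$. Since $\ell_{j,t}$ is concave, it is continuous, and so $N$ is continuous and hence constant. This proves $\ell_{j,t}\in\cV$.

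By \eqref{star}, for a given $t\in\cT_1$ we have $\ell_{j,t}=a_j+b_j\tau$ with $b_j\geq0$. By \eqref{inV},
\[
\Delta=\Phi_{t,z}-2\Phi_{2t,2z}+\Phi_{3t,3z}\in\cV .
\]
The first two terms of \eqref{Phi} are homogeneous of degree one in $(t,z)$ and cancel in $\Delta$. The determinant leaves only a constant. Since $G_j$ is homogeneous of degree one, block $j$ contributes the second difference, over $m=1,2,3$, of
\[
m\ell\log(mG_j)-\log\Gamma(m\ell-\sigma),\qquad \ell=\ell_{j,t},\quad\sigma=r_j/2 .
\]
By Stirling's series, as $\ell\to\infty$ this expression equals
\[
m\ell\Bigl(1+\log\frac{G_j}{\ell}\Bigr)+(\sigma+\tfrac12)\log(m\ell)-\tfrac12\log2\pi-\frac{\sigma^2+\sigma+1/6}{2m\ell}+O(\ell^{-2}).
\]
Its second difference is a constant minus $(\sigma^2+\sigma+1/6)/(6\ell)$, up to $O(\ell^{-2})$. If some $b_j$ were positive, we would thus have $\Delta=\gamma_0-\gamma_1/\tau+O(\tau^{-2})$ as $\tau\to\infty$, with $\gamma_1>0$. But an element of $\cV$ that stays bounded as $\tau\to\infty$ is a constant plus $O(e^{-\tau})$. Hence every $b_j$ is zero. In particular $\Omega_t$ does not depend on $\eta$, and the $\ell_{j,t}$ are concave functions of $\te''$.

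\head{Step 2: for $t\in\cT_1\cup\cT_2$, both $P_t$ and $P_tB_t$ are affine in $\eta$, and $P_t$ is constant if $I=\R$.}
For $v\neq0$, divide the convex function $\Phi_{t,\lambda v}$ by $\lambda^2$ and let $\lambda\to\infty$. This shows that the positive function $v\T P_tv$ is concave. If $I=\R$, it is constant. Otherwise \eqref{inV} holds for an open set of $z$, so all the coefficients of the polynomial $z\mapsto\Phi_{t,z}$ belong to $\cV$, and $v\T P_tv$ is affine by \eqref{star}. In either case $z\T P_tB_t+\Phi_{t,0}$ is then convex for every $z\in\R^q$, which forces $P_tB_t$ to be affine.

\medskip
Three cases remain. In each of them the new coefficients are recovered continuously from finitely many values of the old ones, and so they are continuous in $\te''$.

\head{Step 3: $Y$ is continuous and $I=\R$.}
By (L1), $\Phi_{t,z}$ is quadratic in $\eta$ on $\cX_1$. By Steps 1 and 2, $\Sigma_t$ is constant, $B_t$ is affine and $A_t$ is quadratic. By linearity this holds for every $t$. Apart from $C(t)+\Omega_t$, the right-hand side of \eqref{H2} is then a quadratic polynomial in $(\zeta,\eta)$ with coefficients linear in $t$. We append $Y$ to $Z$ and leave $U$ unchanged, which gives (H1) and (H2). The new ratio is the conditional variance of $Y$. This is the quotient of the new and the old $\det\Sigma_t$, and (H3) follows.

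\head{Step 4: $Y$ is discrete.}
By Step 2, $\Phi_{t,z}-\Phi_{t,0}$ is affine in $\eta$, and its slope $Q_t(z)$ is a polynomial in $z$ vanishing at $0$. The laws of $Y$ given $(t,z)$ and given $(t,z')$ differ by the translation $Q_t(z)-Q_t(z')$. This must be an integer for almost all $z$ and $z'$, so $Q_t=0$. Hence $\Sigma_t$ and $B_t$ do not depend on $\eta$, and $A_t$ is the conditional cumulant function of $Y$. We claim that, possibly after a change of sign of $Y$,
\begin{equation}\label{disc}
A_t=A'_t+e_t\eta+\ell_t\,\kappa(\eta-c)
\end{equation}
for all $t$, with $\kappa$ and $c$ independent of $t$ and with $A'_t$, $e_t$ and $\ell_t$ linear in $t$.

For a half-line this follows from \eqref{inV}. Let $I=\R$. By (L1), for almost every $t\in\cT_1\cup\cT_2$, the function $\partial^2A_t/\partial\eta^2$ is a positive multiple of
\[
e^\eta,\qquad e^{-\eta}\qquad\text{or}\qquad e^\eta/(a+e^\eta)^2\quad\text{with }a>0 .
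\]
As a rational function of $e^\eta$, each of these has exactly one pole on the Riemann sphere, and the pole identifies it. A positive combination of two of them with different poles has two poles. Since $A_{t+t'}=A_t+A_{t'}$, the poles agree for almost all pairs $t,t'\in\cT_1$. This gives \eqref{disc} almost everywhere on $\cT_1$, and hence for every $t$.

Now let $\te''$ vary. The conditional support determines the sign, $e_t$ and the binomial index, and together with the type of $I$ it determines $\kappa$. None of these therefore depends on $\te''$. By (L2) the same is true of the negative-binomial index, and of the Poisson index after a suitable choice of $c(\te'')$. The linear function $e_t$ is integer-valued on $\cT_1$, so it does not involve the continuous coordinates. Replace $Y$ by $Y-e_t$.

For every $n\geq n_0$, the law of $Y$ given $(U,Z)$, and so also given $U$, is now $\cE_\kappa(\ell_t,\eta-c)$. Append $Y$ to $U$ as a block of type (D). Inverting \eqref{H2} in $\eta$ gives (H2), with $A'_t-cy$ in place of $A_t$. Formula \eqref{ratio} gives (H3).

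\head{Step 5: $Y$ is continuous and $I$ is a half-line.}
Here $\cV=\mathrm{span}\{1,\tau,\log\tau\}$. The coefficient of $-\tau$ in $\Phi_{t,z}$ is the lower endpoint $e(t,z)$ of the conditional support of $Y$, so it does not depend on $\te''$. By Step 2, $P_t=P^0_t+\tau P^1_t$ with $P_t^0$ and $P_t^1$ positive semidefinite. The matrix $P^1_t$ is the Hessian of $e(t,\cdot)$, and it is therefore free of $\te''$.

We first find the part of $Z$ that joins $Y$ in the new block. For $(t,z)\in\cX_1$, the function $2\Phi_{t,z}-\Phi_{2t,2z}$ equals $\frac12\log\det P_t$ plus a constant. Thus $\log\det P_t\in\cV$. Diagonalize $P_t^0$ and $P_t^1$ simultaneously by congruence, with diagonal entries $p_i^0,p_i^1\geq0$. The derivative $\sum_ip_i^1/(p_i^0+\tau p_i^1)$ can have no pole other than $\tau=0$, so $p_i^0p_i^1=0$ for every $i$. Consequently
\[
\Sigma_t=\Sigma^0_t+\Sigma^1_t/\tau .
\]
This extends to all $t$, with $\Sigma_t^0$ and $\Sigma_t^1$ linear in $t$ and positive semidefinite on $\cT_1\cup\cT_2$.

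On $\cT_1\cup\cT_2$, the identity $P_t\Sigma_t=\mathrm{Id}$ gives $P^1_t\Sigma^0_t=0$ and $P^0_t\Sigma^1_t=0$. The kernels of $P_t^0$ and $P_t^1$ intersect trivially, while the ranges of $\Sigma_t^0$ and $\Sigma_t^1$ span $\R^q$. So the two ranges are complementary, and that of $\Sigma^0_t$ is $\ker P^1_t$. For $t,t'\in\cT_1$, each of the ranges at $t+t'$ contains the corresponding ranges at $t$ and at $t'$. Counting dimensions, we see that both ranges are the same for all $t\in\cT_1\cup\cT_2$. The range of $\Sigma_t^0$ is moreover free of $\te''$.

Choose fixed linear coordinates $z=(z_1,z_2)$, with $z_1\in\R^r$, in which the range of $\Sigma_t^0$ is $\{z_1=0\}$. The range of $\Sigma_t^1$ is then $\{z_2=Fz_1\}$ for a matrix $F=F(\te'')$. In terms of $(z_1,\tilde z)$, where $\tilde z=z_2-Fz_1$, we have
\begin{equation}\label{split}
\Sigma_t=\begin{pmatrix}\Lambda_t/\tau&0\\0&\Sigma'_t\end{pmatrix},\qquad
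B_t=\begin{pmatrix}a_t+v_t/\tau\\ B'_t+\tau v'_t\end{pmatrix}.
\end{equation}
The second formula holds because $P_tB_t$ is affine. All the coefficients are free of $\tau$ and linear in $t$. Since $P_t^1=\mathrm{diag}(\Lambda_t^{-1},0)$, the matrix $\Lambda_t$ is free of $\te''$.

Next we normalize the means. From $\Phi_{t,0}\in\cV$ and \eqref{split} we obtain, on $\cT_1\cup\cT_2$,
\begin{equation}\label{At}
A_t=\frac{v_t\T\Lambda_t^{-1}v_t}{2\tau}+\frac{\tau^2}{2}\,{v'_t}\T{\Sigma'_t}^{-1}v'_t+A'_t-e_t\tau-\ell_t\log\tau .
\end{equation}
The five functions of $\tau$ appearing here are linearly independent, and $A_t$ is linear in $t$. Each coefficient is therefore linear in $t$. By point 4 of Appendix A1, the vectors $g=\Lambda_t^{-1}v_t$ and $\delta=-{\Sigma'_t}^{-1}v'_t$ are the same for all $t\in\cT_1$. Substitution in \eqref{Phi} gives
\[
e(t,z)=\tfrac12(z_1-a_t)\T\Lambda_t^{-1}(z_1-a_t)+\delta\T(z_2-Fz_1-B'_t)+e_t .
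\]
Thus $\delta=\partial e/\partial z_2$ is free of $\te''$. Replacing $Y$ by $Y-\delta\T Z_2$ preserves the form of \eqref{H2}, \eqref{split} and \eqref{At}, and makes $\delta=0$, that is, $v'_t=0$. After this change $a_t$ and $e_t$ are the minimizer in $z_1$ and the minimum of $e(t,\cdot)$, so they too are free of $\te''$. Subtracting them from $Z_1$ and $Y$, we may assume $a_t=0$ and $e_t=0$.

Put $\chi=\zeta_1+F\T\zeta_2+g$. By \eqref{split} and \eqref{At}, the right-hand side of \eqref{H2} now reads
\[
C(t)+\Bigl\{\frac{\chi\T\Lambda_t\chi}{2\tau}-\ell_t\log\tau\Bigr\}+A'_t+{B'_t}\T\zeta_2+\tfrac12\zeta_2\T\Sigma'_t\zeta_2+\Omega_t ,
\]
and by linearity this holds at every size $n\geq n_0$. Almost surely $\Lambda_t$ is positive definite, and $\ell_t>r/2$ because the conditional variance of $Y$ is $(\ell_t-r/2)/\tau^2$. By \eqref{cum}, the pair $(Z_1,Y)$ given $U$ is a block of type (R), whose index may depend on $\te''$.

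Append this block to $U$ and let $Z_2$ be the new $Z$. Invert the Laplace transform in $(\zeta_1,\eta)$ by means of \eqref{base}. With $G=y-\frac12z_1\T\Lambda_t^{-1}z_1$, the left-hand side of the new \eqref{H2} equals
\begin{align*}
&C(t,z_1,y)+(A'_t+g\T z_1-cy)+(B'_t+Fz_1)\T\zeta_2+\tfrac12\zeta_2\T\Sigma'_t\zeta_2\\
&\qquad+\Omega_t+\ell_t\log G-\log\Gamma(\ell_t-r/2).
\end{align*}
This is (H2). The expression is convex in $\te''$ for almost every $G>0$. Dividing by $-\log G$ and letting $G\downarrow0$ shows that $\ell_t$ is concave in $\te''$, which completes (H1). The new ratio is $G/\tau$, and the old determinant is $\tau^{-r}\det\Lambda_t\det\Sigma'_t$. This gives (H3).

\head{Conclusion.}
At stage $d$ the vector $\te'$ is empty, so the indices and $B_t$ and $\Sigma_t$ are free of $\te$. By (H2), if $q>0$ then $Z-B_t$ is a last block of type (N). The transformed family is therefore a cascade, and (H3) gives ii). It also gives
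\[
h^\alpha_s(\te)=C(n,s)\,\pi_U\exp\{\te\T s-nM(\te)\}
\]
for every version and every $n\geq n_0$. Each factor is a probability density, because each $I_k$ is a whole natural interval. This is iii). The natural block parameters have a constant Jacobian with respect to $\te$, by point 3 of Appendix A1, and $d\chi\,d\tau=\tau^rd\beta\,d\tau$. Hence $\pi_U\,d\te$ is proportional to \eqref{prior}.\st

\head{Proof of Corollary \ref{cor:cr}.}
No conditional law can be normal. By ii), the $k$-th one belongs to a real NEF and depends on $\te$ only through $\phi_k$.\st

\head{Proof of Proposition \ref{ref}.}
We use the following result of Datta \& Ghosh (1995), which VM also apply in their Lemma 1. Suppose that the Fisher information is block diagonal with respect to the groups. Suppose also that the determinant of the $i$-th block is a function $a_i$ of the $i$-th group times a function of the other groups. Then the reference prior computed on products of compact sets is $\prod_ia_i^{1/2}$, for every ordering.

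The log-likelihood of a cascade is a sum over its blocks, with separate parameters. A block of type (R) contributes
\[
\tau\beta\T z-\tau w-\tfrac12\tau\beta\T\Lambda\beta+\ell\log\tau .
\]
Its mixed derivative in $\beta$ and $\tau$ is $z-\Lambda\beta$, which has mean zero. The information is thus block diagonal. Its entries are $E(\Lambda)$ for type (N), $\tau E(\Lambda)$ and $E(\ell)/\tau^2$ for type (R), and $E(\ell)\kappa''(\phi)$ for type (D). The expectations involve only the parameters of earlier blocks. The reference prior is therefore \eqref{prior} with $\alpha=1/2$.

In a cr-NEF the variances of the normal conditional laws are free of $\te$. We may regard them as indices, with $\kappa(\phi)=\phi^2/2$. For every $k$, the ratio of the geometric version is then $C\kappa_k''(\phi_k)^{1/2}$. The information is diagonal with entries $E(\ell_k)\kappa_k''(\phi_k)$, where $E(\ell_k)$ depends only on $\phi_{[k-1]}$. The same result applies.\st

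\head{Proof of Corollary \ref{cor:graph}.}
Let the graph be decomposable. Number the vertices so that the earlier neighbors $\mathrm{pa}(v)$ of each vertex $v$ form a complete set. The model then consists of the products of unrestricted Gaussian regressions, or unrestricted conditional tables, of $x_v$ on $x_{\mathrm{pa}(v)}$ (Lauritzen, 1996).

In the Gaussian case take $Z=\sum x_{\mathrm{pa}(v)}x_v$ and $W=\sum x_v^2/2$, with sums over the sample. This is a block of type (R) with $\ell=n/2$ and $\Lambda=\sum x_{\mathrm{pa}(v)}x_{\mathrm{pa}(v)}\T$. The matrix $\Lambda$ is linear in the earlier blocks because $\mathrm{pa}(v)$ is complete. In the discrete case, for each configuration of $\mathrm{pa}(v)$, the counts of the levels of $v$ are conditionally multinomial. For the same reason their total is linear in $n$ and the earlier counts. They split into binomial blocks as in Example 1. Both models are therefore cascades.

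For the converse we use two known results. If the maximum likelihood estimator of the precision matrix in a Gaussian graphical model is a rational function of the sufficient statistic, so that the model has maximum likelihood degree one, then the graph is decomposable (Sturmfels \& Uhler, 2010, Sec.~4). The same conclusion holds if the estimated cell probabilities in a discrete graphical model are rational functions of the counts (Geiger, Meek \& Sturmfels, 2006, Sec.~4).

By Proposition \ref{main} the model is an affine image of a cascade. In the discrete case all its blocks are binomial. The success probabilities are estimated by $y/\ell$, and the cell probabilities are polynomials in them. So the estimator is rational.

In the Gaussian case the estimates $\hat\beta=\Lambda^{-1}z$ and $\hat\tau=\ell/G$ are rational in $s$. By points 2 and 3 of Appendix A1, each component of $\hat\te$ is a rational function plus a linear combination of the $\log\hat\tau$. Its partial derivatives are therefore rational. It is also an algebraic function, since $\hat\te$ inverts the mean map of the model, which is rational. All the conjugates of an algebraic function with rational derivatives have the same derivatives. The function thus differs by a constant from the average of its conjugates, which is rational. Hence $\hat\te$ is rational.\st

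\begin{thebibliography}{99}

\bibitem{BK} Barndorff-Nielsen, O.~E. \& Koudou, A.~E. (1995). Cuts in natural exponential families. \textit{Theory Probab. Appl.} \textbf{40}, 220--229.

\bibitem{BB} Berger, J.~O. \& Bernardo, J.~M. (1992). Ordered group reference priors with application to the multinomial problem. \textit{Biometrika} \textbf{79}, 25--37.

\bibitem{BS} Berger, J.~O. \& Sun, D. (2008). Objective priors for the bivariate normal model. \textit{Ann. Statist.} \textbf{36}, 963--982.

\bibitem{CM} Consonni, G. \& Massam, H. (2007). Alternative parametrizations and reference priors for decomposable discrete graphical models. arXiv:0707.3873.

\bibitem{CV} Consonni, G. \& Veronese, P. (2001). Conditionally reducible natural exponential families and enriched conjugate priors. \textit{Scand. J. Stat.} \textbf{28}, 377--406.

\bibitem{DG} Datta, G.~S. \& Ghosh, M. (1995). Some remarks on noninformative priors. \textit{J. Amer. Statist. Assoc.} \textbf{90}, 1357--1363.

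\bibitem{D} Dawid, A.~P. (2020). Fiducial inference then and now. arXiv:2012.10689.

\bibitem{Fi} Fisher, R.~A. (1930). Inverse probability. \textit{Proc. Cambridge Philos. Soc.} \textbf{26}, 528--535.

\bibitem{Fr} Fraser, D.~A.~S. (1961). The fiducial method and invariance. \textit{Biometrika} \textbf{48}, 261--280.

\bibitem{GMS} Geiger, D., Meek, C. \& Sturmfels, B. (2006). On the toric algebra of graphical models. \textit{Ann. Statist.} \textbf{34}, 1463--1492.

\bibitem{La} Lauritzen, S.~L. (1996). \textit{Graphical Models}. Oxford University Press: Oxford.

\bibitem{LM} Letac, G. \& Massam, H. (2007). Wishart distributions for decomposable graphs. \textit{Ann. Statist.} \textbf{35}, 1278--1323.

\bibitem{Li} Lindley, D.~V. (1958). Fiducial distributions and Bayes' theorem. \textit{J. R. Stat. Soc. Ser. B} \textbf{20}, 102--107.

\bibitem{RC} Roverato, A. \& Consonni, G. (2004). Compatible prior distributions for directed acyclic graph models. \textit{J. R. Stat. Soc. Ser. B} \textbf{66}, 47--61.

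\bibitem{SU} Sturmfels, B. \& Uhler, C. (2010). Multivariate Gaussians, semidefinite matrix completion, and convex algebraic geometry. \textit{Ann. Inst. Statist. Math.} \textbf{62}, 603--638.

\bibitem{TL} Taraldsen, G. \& Lindqvist, B.~H. (2015). Fiducial and posterior sampling. \textit{Comm. Statist. Theory Methods} \textbf{44}, 3754--3767.

\bibitem{VM15} Veronese, P. \& Melilli, E. (2015). Fiducial and confidence distributions for real exponential families. \textit{Scand. J. Stat.} \textbf{42}, 471--484.

\bibitem{VM16a} Veronese, P. \& Melilli, E. (2016a). Fiducial, confidence and objective Bayesian posterior distributions for a multidimensional parameter. arXiv:1612.01882.

\bibitem{VM16b} Veronese, P. \& Melilli, E. (2016b). Some asymptotic results for fiducial and confidence distributions. arXiv:1612.04288.

\end{thebibliography}
\end{document}
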